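# Computing the Feedback Capacity Function of Colored Noise Gaussian Channels Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of computing the feedback capacity of the discrete-time additive colored Gaussian noise (ACGN) channel as a function of the transmit power. For every strictly positive, polynomial time computable noise power spectral density (p.s.d.), this function is computable in polynomial space on a bounded power range. For one fixed Hölder continuous p.s.d. of this kind, it is PSPACE-complete under Turing reductions, although the capacity of the same channel without feedback is computable in polynomial time. If the bandwidth is an argument along with the power, completeness also holds for an infinitely differentiable p.s.d. Consequently, unless the counting hierarchy collapses and equals PSPACE, Shannon's water pouring formula has no counterpart for feedback that is built from polynomial time computable functions by finitely many integrations, Hilbert transforms and finite-dimensional optimizations.

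## I. Introduction

The capacity of the ACGN channel is given by Shannon's water pouring formula [1], which needs only a water level and an integral. No comparable formula is known when the transmitter observes the past channel outputs. Cover and Pombra [2] expressed the feedback capacity as a limit of matrix optimization problems, and Kim [3] turned this limit into a variational problem over causal filters. Kim also pointed out the lack of a solution as explicit as water pouring.

Much work has gone into evaluating these expressions. For rational spectra, Li and Elia [4] gave converging bounds, and Gattami [5] and Sabag, Kostina and Hassibi [6] obtained convex programs whose size grows with the order of the noise. Liu and Han [7] gave a convergent iteration. Derpich and Østergaard [8] found a gap in a structural part of [3], which was recently addressed by Fay and Sabag [9] and by Su, Xu and Han [10]. The variational formula used below is not affected by that gap. These works do not determine the resources needed for a general spectrum.

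Boche, Grigorescu, Schaefer and Poor studied this question on Turing machines (TMs) for the channel without feedback. They showed that a computable p.s.d. can have a non-computable capacity [11]. In [12], which is our starting point, they considered strictly positive, polynomial time computable p.s.d.s at a fixed, sufficiently large power. They placed the computation of the capacity in the counting class $\#\mathrm P_1$ and showed that it can require superpolynomial time if $\mathrm{FP}_1\ne\#\mathrm P_1$. This difficulty is inherited from integration [13], [14]. With feedback, non-computability is known for finite state channels [15]. We know of no earlier hardness result or polynomial space algorithm for the Gaussian feedback capacity.

We show that, for strictly positive, polynomial time computable p.s.d.s, the worst-case complexity of the feedback capacity as a function of the power is exactly PSPACE. The hardness is not inherited from integration, since water pouring takes polynomial time on our hard channel. Instead, the zeros of a nearly optimal feedback filter interact across frequency scales, and we use this interaction to evaluate quantified Boolean formulas. The closest result in form is Kawamura's PSPACE-completeness theorem for Lipschitz differential equations [16]. That proof also evaluates a formula tree with a separate magnitude for each level, by a different mechanism.

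Section II describes the channel and Section III states our questions. Section IV recalls the complexity framework. Section V contains the results, and Section VI discusses their scope. Three lemmas are proved in the appendix.

## II. Gaussian Channels with Feedback

We consider the band-limited channel in its sampled form
$$Y_k=X_k+Z_k,$$
where $Z$ is real stationary Gaussian noise and the input has average power at most $P$. With feedback, $X_k$ may depend on the message and on $Y_1,\dots,Y_{k-1}$. Throughout, a *noise p.s.d.* is an even, continuous, strictly positive function $N$ on $[-\pi,\pi]$. Keeping the lowest fraction $\beta$ of the band, resampling and normalizing gives the p.s.d.
$$N_\beta(\theta)=N(\beta\theta).$$

We write $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u\,d\theta$, $\|u\|^2=\langle|u|^2\rangle$ and $u_\pm=\max(\pm u,0)$. Functions in the Hardy space $H^2$ of the unit disc are identified with their boundary values. Rates are in nats per sample.

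Without feedback, water pouring [1] can be written as
$$2C(N,P)=\min_{\lambda>0}\{\lambda P+\langle\psi_0(\lambda N)\rangle\},\tag{1}$$
where $\psi_0(\nu)=\nu-1-\ln\nu$ for $\nu<1$ and $\psi_0(\nu)=0$ otherwise. The expression in braces is convex in $\lambda$ and is minimized by the reciprocal of the water level.

**Theorem 1** ([3, Theorem 3.2]). *The feedback capacity is*
$$C_{\rm FB}(N,P)=\sup\frac12\Big\langle\ln\frac{S_V+|1+B|^2N}{N}\Big\rangle .$$
*The supremum is over even integrable $S_V\ge0$ and $B\in H^2$ with real coefficients and $B(0)=0$, subject to $\langle S_V+|B|^2N\rangle\le P$.*

Put $F=1+B$ and $s^2=|F|^2+S_V/N$. Call $(F,s)$ *admissible* if $F\in H^2$, $\langle F\rangle=1$, $s\in L^2$ and $s\ge|F|$. Then
$$C_{\rm FB}(N,P)=\sup\big\{\langle\ln s\rangle:\ (F,s)\text{ admissible},\ \langle N(s^2-2\operatorname{Re}F+1)\rangle\le P\big\}.\tag{2}$$
In the variables $(F,s^2)$, the admissible set is convex, the power is affine, and the geometric mean $\exp\langle\ln s^2\rangle$ is concave. This is why no symmetry is required in (2): a pair can be averaged with its mirror image $(\overline{F(\bar z)},s(-\theta)^2)$.

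It also follows that $e^{2C_{\rm FB}(N,P)}$, and hence $C_{\rm FB}(N,P)$, is concave and nondecreasing in $P$. The function $s^2-2\operatorname{Re}F+1$ is nonnegative and has mean $\langle s^2\rangle-1$, so
$$0\le 2C_{\rm FB}(N,P)\le e^{2C_{\rm FB}(N,P)}-1\le P/\min N.\tag{3}$$
Both concave functions are therefore Lipschitz in $P$.

## III. Problem Formulation

We fix a noise p.s.d. that is easy to evaluate. A TM receives a power $P\in[0,1]$ and a precision $k$, and must return the capacity within $2^{-k}$. Any other bounded power range reduces to this one by scaling $N$.

*Question 1:* What is the computational complexity of $P\mapsto C_{\rm FB}(N,P)$? Can this function be hard when $P\mapsto C(N,P)$ is easy?

Formula (1) uses one integration and one scalar minimization, whereas (2) optimizes over an infinite-dimensional set.

*Question 2:* Can (2) be replaced by a finite formula of the same kind as (1), possibly involving spectral factorization?

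## IV. Complexity Framework

### A. Complexity of Real Functions

We use the following standard form of the oracle TM model [14], [16]. Domains are compact boxes with polynomial time computable endpoints.

**Definition 1.** A real function $u$ has a *polynomial modulus* if there is a polynomial $p$ such that $|t-t'|\le2^{-p(k)}$ implies $|u(t)-u(t')|\le2^{-k}$. It is *polynomial time (space) computable* if, in addition, a TM approximates $u(t)$ within $2^{-k}$ at every dyadic point $t$, in time (space) polynomial in $k$ and the length of $t$.

**Definition 2.** A real function $u$ is *PSPACE-hard* if every language in PSPACE is decided by a polynomial time TM that may request $2^{-k}$-approximations of $u$ at dyadic points, with $k$ written in unary. It is *PSPACE-complete* if it is also polynomial space computable.

### B. Complexity Classes

The counting hierarchy [17] is $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$. It contains $\mathrm P^{\#\mathrm P}$ and is contained in PSPACE.

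Let $\mathcal N$ be the set of powers of two above a sufficiently large constant. By padding quantified Boolean formulas [18], we obtain a polynomial time predicate $T$ for which
$$\mathcal A=\{x:\ n=|x|\in\mathcal N,\ \ \forall z_n\exists z_{n-1}\cdots\forall z_2\exists z_1\ T(x,z)\}$$
is PSPACE-complete. Here the $z_i$ are bits.

### C. Concave Maximization

**Lemma 1.** *The maximum of a concave function $u$ on an interval, with a given Lipschitz bound, can be approximated within $2^{-k}$ in polynomial time from approximate values of $u$.*

*Proof.* Evaluate $u$ within $\tau$ at one quarter and at three quarters of the current interval. Discard the outer quarter next to the smaller computed value. By concavity, this lowers the maximum by at most $\tau$. Repeat $O(k)$ times with $\tau=2^{-O(k)}$, and evaluate $u$ in the remaining interval. ∎

By (1) and Lemma 1, $C(N,\cdot)$ is computable in polynomial time with a $\#\mathrm P$ oracle whenever $N$ is polynomial time computable. The oracle is used for the Riemann sums.

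## V. Complexity Blowup of the Feedback Capacity Computation

### A. A Polynomial Space Algorithm

The objective in (2) is local in frequency, but causality couples all frequencies. We replace causality by a finite-difference constraint of polynomial order. The polynomials used for this follow Newman's rational approximation of $|x|$ [19].

**Theorem 2.** *Let $N$ be a strictly positive, polynomial time computable noise p.s.d. Then $(\beta,P)\mapsto C_{\rm FB}(N_\beta,P)$ is polynomial space computable on $[0,1]^2$.*

*Proof.* The spectra $N_\beta$ share upper and lower bounds and a polynomial modulus. Our constants depend only on these data, so we drop $\beta$.

*Step 1: removing the power constraint.* For $\nu>0$ and $\xi\in\mathbb C$, let
$$\psi(\nu,\xi)=\max_{s\ge|\xi|}\{2\ln s-\nu(s^2-2\operatorname{Re}\xi+1)\}.$$
The maximum is attained at $s=\max(|\xi|,\nu^{-1/2})$. The function $\psi$ is concave in $\xi$, and $\psi(\nu,1)\ge0$. By (2) and concavity in $P$,
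$$2C_{\rm FB}(N,P)=\inf_{\lambda>0}\{\lambda P+\Phi(\lambda)\},\qquad \Phi(\lambda)=\sup_{F\in H^2,\ \langle F\rangle=1}J(F),\tag{4}$$
where $J(U)=\langle\psi(\lambda N,U)\rangle$. By (3), $\Phi(\lambda)=0$ for $\lambda\ge1/\min N$. Taking $F=1$ shows that $\Phi(\lambda)\to\infty$ as $\lambda\to0$. Thus $\lambda$ can be confined to a fixed compact subinterval of $(0,\infty)$.

For the resulting range of $\nu$, there is a constant $c$ with
$$\begin{aligned}
\psi(\nu,\xi)&\le c-|\xi|^2/c,\\
|\psi(\nu,\xi)-\psi(\nu',\xi)|&\le c\,|\nu-\nu'|(1+|\xi|^2),\\
|\psi(\nu,\xi)-\psi(\nu,\xi')|&\le c\,(1+|\xi|+|\xi'|)\,|\xi-\xi'|.
\end{aligned}\tag{5}$$
Hence only functions with $\|F\|=O(1)$ matter, and $\Phi$ is Lipschitz in $\lambda$ and in $N$ for the supremum norm. Together with (3), this gives the required polynomial modulus. An exponentially fine grid of $\lambda$ can be searched in polynomial space. It remains to compute $\Phi(\lambda)$ within $O(\tau)$ for small $\tau=2^{-k}$.

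*Step 2: smoothing.* Let $U^K$ be the Fejér mean of $U$ with frequencies $|l|<K$. There is a power of two $K=2^{\mathrm{poly}(k)}$ such that
$$J(U^K)\ge J(U)-O(\tau)\quad\text{whenever }\|U\|=O(1).\tag{6}$$
Indeed, Jensen's inequality bounds $\psi(\lambda N(\theta),U^K(\theta))$ below by the Fejér average over $\theta'$ of $\psi(\lambda N(\theta),U(\theta'))$. Now replace $N(\theta)$ by $N(\theta')$ using (5). The loss is $O(\tau)$, because $N$ has a polynomial modulus and the Fejér kernel has mass $O(1/(K\gamma))$ outside $[-\gamma,\gamma]$.

*Step 3: a local test for causality.* Put $M=K^3/\tau$ and $\zeta=e^{2\pi i/M}$. Choose $m=\mathrm{poly}(k)$ with $(2/3)^m\le\tau/K$, and let
$$p(z)=\prod_{j=0}^{\log_2K}(z-\zeta^{2^j})^m,\qquad q(z)=\prod_{j=0}^{\log_2K}(z-\zeta^{1-2^j})^m.$$
Their common degree $d$ is polynomial in $k$. For $1\le l\le K$,
$$\frac{|\zeta^l-\zeta^{2^j}|}{|\zeta^l-\zeta^{1-2^j}|}=\frac{\sin(\pi|l-2^j|/M)}{\sin(\pi(l+2^j-1)/M)}\le1.$$
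When $2^j\le l<2^{j+1}$, we have $l-2^j\le(l+2^j-1)/3$, so this ratio is at most $\pi/6<2/3$. Using also the symmetry $l\leftrightarrow1-l$, we obtain
$$|p(\zeta^l)|\le\tfrac\tau K|q(\zeta^l)|\quad(1\le l\le K),\qquad |q(\zeta^l)|\le\tfrac\tau K|p(\zeta^l)|\quad(-K<l\le0).\tag{7}$$

Let $S$ be the cyclic shift $(SW)_j=W_{j+1}$ on $\mathbb C^M$. Consider the problem
$$\text{maximize }\ \frac1M\sum_j\psi\big(\lambda N(2\pi j/M),\,1+(q(S)W)_j\big)\quad\text{subject to }\ |(p(S)W)_j|\le1\ \text{ for all }j,\tag{8}$$
with $N$ extended periodically. We restrict $W_j$ to the lattice $2^{-d}\tau(\mathbb Z+i\mathbb Z)$ and require $|W_j|\le M^{d+1}$. We claim that the value of (8) is $\Phi(\lambda)+O(\tau)$.

For one direction, (6) gives a polynomial $F=1+\sum_{0<l<K}f_lz^l$ with $\|F\|=O(1)$ and $J(F)\ge\Phi(\lambda)-O(\tau)$. Set
$$W_j=\sum_l f_l\,\zeta^{jl}/q(\zeta^l).$$
Then $1+(q(S)W)_j=F(\zeta^j)$, and $(p(S)W)_j=O(\tau)$ by (7). Also $W_j=O(KM^d)$, since $|q(\zeta^l)|\ge M^{-d}$. The coefficients of $p$ and of $q$ have absolute sum at most $2^d$, so rounding $W$ to the lattice changes $p(S)W$ and $q(S)W$ by at most $\tau$. Since $|F|=O(K)$ and $|F'|=O(K^2)$, the objective in (8) is $J(F)+O(\tau)$ by (5).

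Conversely, let $W$ be feasible with objective at least $-1$. The optimum is of this kind, since $W=0$ has a nonnegative objective. Let $U$ be the step function equal to $1+(q(S)W)_j$ on $[2\pi j/M,2\pi(j+1)/M)$. By (5), $\|U\|=O(1)$ and the objective is $J(U)+O(\tau)$.

Let $\widehat W$ be the normalized discrete Fourier transform of $W$. For $-K<l\le0$, the $l$-th Fourier coefficient of $U-1$ has modulus at most
$$|q(\zeta^l)\widehat W(l)|\le\tfrac\tau K|p(\zeta^l)\widehat W(l)|\le\tfrac\tau K .$$
So $U^K$ is uniformly within $\tau$ of an analytic polynomial with constant term 1. By (5) and (6), $J(U)\le\Phi(\lambda)+O(\tau)$. This proves the claim.

The same argument applies if each summand is computed within $\tau$ and each constraint is checked by a test that accepts values at most $1/2$ and rejects values above 1.

*Step 4: solving (8).* The $j$-th summand and the $j$-th constraint involve only $W_j,\dots,W_{j+d}$. A block of $d$ consecutive entries has polynomially many bits. Thus (8) asks for a heaviest closed walk of length $M$ in a cyclically layered graph of such blocks, whose edges and weights are computable in polynomial time.

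As in Savitch's algorithm [20], we find the best walk between two given blocks by trying every middle block and recursing on both halves. The recursion has depth $\log_2M$, so it uses polynomial space. ∎

### B. Encoding Quantified Formulas in a Noise Spectrum

Fix $n\in\mathcal N$ and put
$$\kappa=2^{-6n},\quad \eta=2^{-n^3},\quad \delta=2^{-n^5},\quad R=\delta^{-2},\quad \varepsilon=\delta^7,\quad w=\delta^{10}.$$
We add the subscript $n$ when several lengths occur. Note that $\delta_{2n}=\delta_n^{32}$. The letter $E$ denotes a bound of the form $2^{O(n^4)}$, which may change between occurrences. Thus $E\delta=o(\eta)$ and $\eta^{1/3}=o(\kappa^{n+1})$.

*A quadratic program.* We build a forest with one tree for each $x\in\{0,1\}^n$. The root has $n+1$ children. Of these, $n$ are *address leaves*, and the last is the top of a complete binary tree of depth $n$. In this binary tree, a *gate* of level $i$ branches on $z_i$, so the leaves correspond to the strings $z\in\{0,1\}^n$.

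Let $c_0=0$ and $c_i=2c_{i-1}+(-1)^i$. Let $\ell$ be a parameter with $|\ell|\le2^{n+2}$. Each node $v$ has a level, a sign and a threshold:

| Node | Level $i(v)$ | Sign $\sigma_v$ | Threshold $b_v$ |
|---|---|---|---|
| leaf $z$ | $0$ | $+1$ if $T(x,z)$, otherwise $-1$ | $1$ |
| gate | $i\in\{1,\dots,n\}$ | $(-1)^i$ | $2(-1)^ic_{i-1}$ |
| address leaf $j\in\{1,\dots,n\}$ | $0$ | $2x_j-1$ | $2^j$ |
| root | $n+1$ | $+1$ | $\ell$ |

Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. Define
$$Q(\ell)=\min\Big\{\sum_u\kappa^{i(u)}y_u^2:\ \ \sigma_v\sum_{u\preceq v}y_u\ge b_v\ \text{ for all }v\Big\},\tag{9}$$
and let $o_x=c_n+\sum_{j=1}^n(2x_j-1)2^j$.

**Lemma 2.** *For every $x\in\{0,1\}^n$,*
$$Q(o_x+1)-3Q(o_x)+3Q(o_x-1)-Q(o_x-2)=\kappa^{n+1}\big(\mathbf 1[x\notin\mathcal A]+O(2^{-n})\big).\tag{10}$$
*The minimizer of (9) satisfies $|y_u|\le2^{n+4}$. There are multipliers $0\le\mu_v\le2^{n+5}$ with*
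$$\kappa^{i(u)}y_u=\sum_{v\succeq u}\sigma_v\mu_v,\qquad \sum_v\mu_vb_v=Q(\ell).\tag{11}$$

*A spectral profile.* Give each node the scale $r_v=\eta^{2(n+1-i(v))}$. Place the root belonging to $x$ at $p_v=(1+x)/\eta$, reading $x$ as a binary integer. Place the $j$-th child of $v$, for $j=1,2,\dots$, at $p_v+j\eta r_v$. Finally, put $q_v=p_v+\sigma_vr_v$.

Fix an even, Lipschitz, polynomial time computable function $\Lambda$ supported in $[-1,1]$, with $0\le\Lambda\le1$, $\Lambda(0)=1$ and $\int\Lambda=1$. Let $\varphi(t)=\delta^{-1}\Lambda(t/\delta)$. Define $G=G^{\rm well}+G^{\rm peak}$ by
$$G^{\rm well}(t)=R-\sum_v\Big(R+\frac{b_v'}{r_v}\Big)\Lambda\Big(\frac{|t|-q_v}{\delta}\Big),\qquad G^{\rm peak}(t)=\sum_u\frac{\varphi(|t|-p_u)}{\varepsilon\,\kappa^{i(u)}}.$$
Here $b'_v=0$ for roots and $b'_v=b_v$ otherwise, so $G$ does not depend on $\ell$. We call the $\delta$-neighborhoods of $\pm q_v$ *wells* and those of $\pm p_u$ *peaks*. A well will enforce a constraint of (9), and a peak will carry a variable.

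**Lemma 3.**

1. *If $u\preceq v$, then $|p_u-p_v|\le2(n+1)\eta r_v$. Otherwise $|p_u-p_v|\ge r_v/(2\eta)$.*
2. *The points $p_u,q_v$ lie in $[2,E]$ and have mutual distances at least $1/E$.*
3. *We have $-E\le G\le E\delta^{-8}$, and $G$ has Lipschitz constant at most $E\delta^{-9}$. Moreover, $G(t)=R$ unless $1\le|t|\le1/\delta$.*
4. *$G_n(t)$ is computable in time polynomial in $n$, the length of $t$ and the precision.*

The link to the channel is the transform
$$\Psi_N(\lambda)=\max_{0\le P\le1}\big\{e^{2C_{\rm FB}(N,P)}-1-\lambda P\big\}.$$
By Section II and Lemma 1, it is computable in polynomial time from approximate values of $C_{\rm FB}(N,\cdot)$. The next lemma is the main estimate.

**Lemma 4.** *Let $N\le2$ be a noise p.s.d., and let $\lambda>0$, $0<\alpha\le\delta^{10}$ and $|\ell|\le2^{n+2}$. Suppose that $g=\lambda N-1$ satisfies $|g|\le1/4$ and*
$$g(\theta)=\alpha\big(G(\theta/w)-\ell\big)+e(\theta),$$
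*where*
$$|e|\le3\alpha R\ \text{ for }|\theta|\le2\delta^{20},\qquad e=0\ \text{ for }2\delta^{20}<|\theta|<\delta,\qquad 0\le e\le\alpha\delta^{-10}\ \text{ for }|\theta|\ge\delta.\tag{12}$$
*Then*
$$\Psi_N(\lambda)=\pi\alpha w\varepsilon\,\big(Q(\ell)+O(\eta^{1/3})\big).$$
*The implied constant depends only on $\Lambda$.*

### C. Completeness

We now answer Question 1.

**Theorem 3.** *There is a polynomial time computable, Hölder continuous noise p.s.d. $N_*$ with $1\le N_*\le2$ such that, on $[0,1]$:*

1. *$P\mapsto C_{\rm FB}(N_*,P)$ is PSPACE-complete;*
2. *$P\mapsto C(N_*,P)$ is polynomial time computable.*

*Proof.* Take $\Lambda(t)=(1-|t|)_+$ and define
$$N^{(n)}(\theta)=\delta_n^{10}\big(R_n+G_n(\theta/w_n)\big)\min\big\{1,(|\theta|\delta_n^{-20}-1)_+\big\},\qquad N_*=1+\sum_{n\in\mathcal N}N^{(n)}.$$
By Lemma 3, $0\le N^{(n)}\le\delta_n$, and $N^{(n)}$ has Lipschitz constant at most $\delta_n^{-13}$. Its Hölder seminorm of order $1/15$ is therefore at most $\delta_n^{1/15}$, and $N_*$ is Hölder continuous. At precision $2^{-k}$ only the terms with $n^5\le k+2$ matter, so $N_*$ is polynomial time computable. We also have
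$$N^{(n)}=0\ \text{ for }|\theta|\le\delta_n^{20},\qquad N^{(n)}=2\delta_n^8\ \text{ for }|\theta|\ge\delta_n^9.\tag{13}$$

We begin with the first statement. Given $n$ and $\ell$, put
$$L=1+\sum_{j\in\mathcal N,\ j>n}2\delta_j^8+\delta^{10}(R+\ell),\qquad \lambda=1/L,\qquad \alpha=\lambda\delta^{10}.$$
Then $g=\lambda(N_*-L)$ satisfies $|g|\le1/4$. We check (12) using (13). The terms with $j<n$ vanish on $|\theta|\le\delta$, since $\delta_j^{20}\ge\delta^{20/32}$. The terms with $j>n$ equal $2\delta_j^8$ on $|\theta|\ge\delta^{20}$. Hence:

- for $|\theta|\le2\delta^{20}$, we have $G(\theta/w)=R$ and $|e|\le\lambda(2\delta^{10}R+2\delta^{32})\le3\alpha R$;
- for $2\delta^{20}<|\theta|<\delta$, we have $e=0$;
- for $|\theta|\ge\delta$, we have $0\le e=\lambda\sum_{j<n}N^{(j)}\le\lambda=\alpha\delta^{-10}$.

Lemma 4 therefore applies. The number $\lambda$ is computable in time polynomial in $n$ and the precision, and $\alpha w\varepsilon\ge\delta^{27}/2$. From approximate values of $C_{\rm FB}(N_*,\cdot)$ we can thus compute $Q(\ell)$ within $O(\eta^{1/3})=o(\kappa^{n+1})$ in polynomial time. Four such computations decide whether $x\in\mathcal A$, by (10). Together with Theorem 2, this proves completeness.

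For the second statement, we use (1). The water level lies in $[1,3]$, so by Lemma 1 it suffices to compute $\langle\psi_0(\lambda N_*)\rangle$ for $\lambda\in[1/3,1]$. At precision $2^{-k}$, discard the terms with $n^5>k+O(1)$. The remaining sum is piecewise linear. By (13), wherever one of its terms varies, all the others are constant.

The shape of a well or peak depends only on $i(v)$ and $b'_v$. The string $x$ and the predicate $T$ affect only its position. Hence, up to translation, the $n$-th term contributes $O(n)$ different linear pieces, with explicit multiplicities. On each piece the integral of $\psi_0$ is an elementary expression, which can be evaluated in polynomial time. ∎

**Remark 1.** By Theorems 2 and 3, $C_{\rm FB}(N,\cdot)$ is polynomial time computable on $[0,1]$ for all strictly positive, polynomial time computable $N$ if and only if $\mathrm P=\mathrm{PSPACE}$.

The hard spectra in [12] are infinitely differentiable. We obtain this regularity when the bandwidth may vary too.

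**Theorem 4.** *There is a strictly positive, infinitely differentiable, polynomial time computable noise p.s.d. $N$ for which $(\beta,P)\mapsto C_{\rm FB}(N_\beta,P)$ is PSPACE-complete on $[0,1]^2$.*

*Proof.* Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. The function
$$\Lambda(t)=\frac{\chi(1-|t|)}{\chi(|t|)+\chi(1-|t|)}$$
is smooth and meets our requirements. Put
$$N(\theta)=1+\sum_{n\in\mathcal N}\delta_n^{\,n}\big(G_n(\theta/\delta_n^{11})-R_n\big).$$
For each fixed $k\ge0$, the $k$-th derivative of the $n$-th term is $O(\delta_n^{\,n-9-12k})$. So $N$ is smooth, uniformly close to 1, and polynomial time computable by Lemma 3. Its $n$-th term is supported in $\delta_n^{11}\le|\theta|\le\delta_n^{10}$.

Take $\beta=\delta=\delta_n$. In $N_\beta$, the terms with $j<n$ vanish, because $\delta_j^{11}>\pi\delta$. The $n$-th term becomes $\delta^n(G(\theta/w)-R)$. The later terms are supported in $|\theta|\le\delta^{20}$, and their sum has modulus at most $\delta^n$.

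Thus Lemma 4 applies to $N_\beta$ with $1/\lambda=1+\delta^n(\ell-R)$ and $\alpha=\lambda\delta^n$. Since $\log(1/\alpha)=O(n^6)$, the reduction in the proof of Theorem 3 still takes polynomial time. Theorem 2 gives the upper bound. ∎

### D. The Obstruction to a Water Pouring Formula

**Definition 3.** A function has a *quadrature formula* if it is obtained from polynomial time computable functions by finitely many of the following operations:

- composition;
- integration, maximization or minimization over one variable in a fixed compact interval;
- the Hilbert transform in a periodic variable.

For polynomial time computable $N$, equation (1) is a quadrature formula on $0\le P\le1$, since $\lambda$ can be confined to a compact interval. The real and imaginary parts of the spectral factor of $N$ also have quadrature formulas, through the Hilbert transform of $\ln N$. The next theorem answers Question 2.

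**Theorem 5.** *If $P\mapsto C_{\rm FB}(N_*,P)$ has a quadrature formula on $[0,1]$, then $\mathrm{PSPACE}=\mathrm{CH}$ and the counting hierarchy collapses to a finite level.*

*Proof.* We show by induction that a function with a quadrature formula has a polynomial modulus and can be approximated in polynomial time with an oracle from CH.

Composition preserves these properties. For integration and optimization we relativize the arguments of [13], [14]. An integral is approximated by a sum over an exponentially large grid, and an extremum by an extremum over such a grid. Each operation preserves a polynomial modulus and costs at most one further counting oracle.

The Hilbert transform of $u$ is $\frac1{2\pi}\int_{-\pi}^{\pi}(u(\theta-t)-u(\theta))\cot(t/2)\,dt$. For small $t$, a polynomial modulus bounds the difference by $O(2^{-(\log_2(1/|t|))^a})$ with some $a>0$. For a suitable polynomial, the range $|t|\le2^{-\mathrm{poly}(k)}$ therefore contributes at most $2^{-k}$. On the rest, the kernel and its derivative are bounded by $2^{\mathrm{poly}(k)}$. This gives a polynomial modulus and an approximation by a Riemann sum as before.

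By Theorem 3, a quadrature formula would thus put all of PSPACE into one level of CH. ∎

## VI. Discussion

For strictly positive, polynomial time computable noise spectra, the capacity function without feedback can be computed with a counting oracle. With feedback, the worst case is PSPACE-complete. In the hard channel $N_*$, the truth values of a formula determine only the positions of the wells. Water pouring is unchanged when the frequencies are rearranged, so it does not see these positions. The feedback capacity depends on them through causality.

Our results are consistent with the convex programs of [5], [6], whose size depends on the order of a rational noise model. The spectra constructed here are not rational.

The lower bounds concern worst-case computation to high precision, and they concern the capacity as a function. We do not determine the exact complexity of the single number $C_{\rm FB}(N,P)$ at a fixed rational power. For that number, Theorem 2 gives a polynomial space upper bound. We also leave open whether the spectrum in Theorem 3 can be made infinitely differentiable with the bandwidth held fixed.

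## Appendix

### Proof of Lemma 2

Use the variables $Y_v=\sum_{u\preceq v}y_u$. Let $A_v$ be the sum of $Y_u$ over the children of $v$, so that $y_v=Y_v-A_v$. Let $\Pi_v$ be the projection of $\mathbb R$ onto the half-line $\{Y:\sigma_vY\ge b_v\}$.

First consider the greedy solution $Y^\circ_v=\Pi_v(A^\circ_v)$, computed from the leaves upward. A leaf has value $\sigma_vb_v$. We claim that a node of level $i$ in the binary tree has value $c_i+1$ if its subformula is true and $c_i-1$ otherwise.

By induction, the input $A_v^\circ$ of a gate is $2c_{i-1}-2$, $2c_{i-1}$ or $2c_{i-1}+2$, according to whether zero, one or two children are true. For odd $i$, the gate returns $\min(A^\circ_v,2c_{i-1})$, which encodes the disjunction. For even $i$, it returns $\max(A^\circ_v,2c_{i-1})$, which encodes the conjunction. This proves the claim.

The input of the root belonging to $x$ is therefore
$$a_x=\begin{cases}o_x+1,&x\in\mathcal A,\\ o_x-1,&x\notin\mathcal A.\end{cases}$$
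We have $|a_x|\le3\cdot2^n$ and $\|y^\circ\|_\infty\le2^{n+3}$.

Now let $y$ be the minimizer. Optimality in the coordinate $Y_v$ gives
$$Y_v=\Pi_v\big(A_v+\kappa^{i(v')-i(v)}y_{v'}\big),$$
where $v'$ is the parent of $v$. The last term is absent if $v$ has no parent. Since $\Pi_v$ is 1-Lipschitz, $|Y_v-Y_v^\circ|$ is at most the sum of the children's errors plus $\kappa\|y\|_\infty$.

The forest has $V\le2^{2n+2}$ nodes, so $|Y_v-Y_v^\circ|$ and $|A_v-A^\circ_v|$ are both at most $V\kappa\|y\|_\infty$. It follows that $\|y\|_\infty\le2^{n+3}+2V\kappa\|y\|_\infty$. Hence $\|y\|_\infty\le2^{n+4}$, and the root inputs are $a_x+O(2^{-3n})$.

Let $Q_*$ be the value of (9) with the roots deleted. It does not depend on $\ell$, and by the same argument its minimizer also produces root inputs $a_x+O(2^{-3n})$. A root with input $A$ has minimal cost $\kappa^{n+1}(\ell-A)_+^2$. Extending the minimizer for $Q_*$ bounds $Q(\ell)$ above, and restricting the minimizer for $Q(\ell)$ bounds it below. Together these give
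$$Q(\ell)=Q_*+\kappa^{n+1}\Big(\sum_{x'}(\ell-a_{x'})_+^2+O(2^{-n})\Big).$$

For $x'\ne x$ we have $|o_{x'}-o_x|\ge4$. On $[o_x-2,o_x+1]$, the term for $x'$ is therefore a polynomial of degree at most two, and its third difference vanishes. The term for $x$ has third difference $0$ if $a_x=o_x+1$, and $4-3=1$ if $a_x=o_x-1$. This proves (10).

Finally, (11) is stationarity and complementary slackness for (9), with Lagrange multipliers $2\mu_v$. Subtracting the stationarity equations of a node and its parent gives $\mu_v\le2\|y\|_\infty$. ∎

### Proof of Lemma 3

A node has at most $n+1$ children, and each child's scale is at most $\eta^2$ times that of its parent. Summing a geometric series proves the first half of statement 1.

Suppose that $u\not\preceq v$ and that the two nodes have a lowest common ancestor $a$. Then $r_v\le\eta^2r_a$. The points $p_u$ and $p_v$ lie within $2(n+1)\eta^3r_a$ of two different points of $p_a+\eta r_a\mathbb Z$. Their distance is thus at least $\eta r_a/2\ge r_v/(2\eta)$. Nodes in different trees have distance at least $1/(2\eta)$. This proves statement 1.

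Statement 1 gives $|p_u-q_v|\ge r_v/2$ for all $u,v$. It also gives $|q_u-q_v|\ge r_v/2$ for $u\ne v$ with $r_u\le r_v$. Of two distinct nodes, at least one is not a descendant of the other, which separates the points $p_u$. Since $r_v\ge\eta^{2n+2}\ge1/E$, statement 2 follows. The wells and peaks are then pairwise disjoint, and statement 3 can be read from the definition of $G$.

Suppose that $t\ge0$ lies in the well or the peak of $v$. Then $|t-p_a|\le2r_a$ for every $a\succeq v$. By statement 1, each such $a$ is the node nearest to $t$ among its siblings, or among the roots. To evaluate $G(t)$, we therefore start at the nearest root and repeatedly move to the nearest child. Only the $O(n)$ nodes on this path can contribute, and their data require at most one evaluation of $T$. ∎

### Two Bounds for the Transform

The proof of Lemma 4 matches an all-pass filter with an analytic dual certificate. This is the duality pattern of Hardy space extremal problems [21], which also underlies the optimality conditions in [3].

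**Lemma 5.** *Let $N\le2$ be a noise p.s.d., and let $g=\lambda N-1$ satisfy $|g|\le1/4$.*

1. *Let $f\in H^2$ have $|f|=1$ on the circle and $\langle f\rangle=1/s$, where $1\le s\le\sqrt{3/2}$. Then*
$$\Psi_N(\lambda)\ge-2s\langle g(1-\operatorname{Re}f)\rangle-(s-1)^2\langle g\rangle.$$
2. *Let $h\in H^2$ have $\langle h\rangle=0$, and put $\Delta=\langle|g+h|-\operatorname{Re}(g+h)\rangle$. If $\Gamma=\frac12\langle g_+\rangle-2\langle g_-\rangle$ is positive, then*
$$\Psi_N(\lambda)\le2\Delta+\Delta^2/\Gamma+4\|h\|^2+16\|g_-\|^2.$$

*Proof.* For an admissible pair $(F,s)$ of power $P$, the identity $\langle F\rangle=1$ gives
$$e^{2\langle\ln s\rangle}-1-\lambda P=\big(e^{2\langle\ln s\rangle}-\langle s^2\rangle\big)-\langle g(s-1)^2\rangle+2\langle g(\operatorname{Re}F-s)\rangle.\tag{14}$$
For statement 1, insert the pair $(sf,s)$. Its power is at most $2(s^2-1)\le1$.

For statement 2, we bound (14) for an arbitrary admissible pair. Write $\bar s=\langle s\rangle$. By Jensen's inequality, the first term is at most $\bar s^2-\langle s^2\rangle=-\|s-\bar s\|^2$.

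For the second term, use $\frac12a^2-b^2\le(a+b)^2\le2a^2+2b^2$ with $a=\bar s-1$ and $b=s-\bar s$. Since $|g|\le1/4$,
$$-\langle g(s-1)^2\rangle\le\tfrac12\|s-\bar s\|^2-\Gamma(\bar s-1)^2.$$

For the third term, put $D=|g+h|-g$, so that $\langle D\rangle=\Delta$. Since $\langle hF\rangle=0$ and $|F|\le s$, this term is at most
$$\begin{aligned}2\langle Ds\rangle&=2\Delta+2\Delta(\bar s-1)+2\langle D(s-\bar s)\rangle\\&\le2\Delta+\Gamma(\bar s-1)^2+\Delta^2/\Gamma+\tfrac12\|s-\bar s\|^2+2\|D\|^2.\end{aligned}$$
Add the three bounds and use $|D|\le|h|+2g_-$. ∎

### Proof of Lemma 4

We work in the coordinate $t=\theta/w$. Integrals in $t$ extend over one period, and $\langle u\rangle=\frac w{2\pi}\int u\,dt$. Put
$$k(t)=\tfrac w2\cot\tfrac{wt}2,\qquad \mathcal K(q,p)=k(q-p)-k(q+p).$$
For $|t|\le\pi/w$, we have $|k(t)|\le1/|t|$ and $k(t)=1/t+O(w^2|t|)$. Lemma 3 and the bound $p_u\ge1/\eta$ then give
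$$r_v\,\mathcal K(q,p)=\sigma_v\mathbf 1[u\preceq v]+O(n\eta)\qquad\text{for }|q-q_v|\le\delta,\ |p-p_u|\le\delta.\tag{15}$$
Thus the Hilbert kernel reproduces the constraint matrix of (9). The wells reproduce the thresholds:
$$r_v\big(\ell-G^{\rm well}(q_v)\big)=b'_v+\ell r_v=b_v+O(\eta).\tag{16}$$
Indeed, $r_v=1$ for roots and $r_v\le\eta^2$ for all other nodes.

Let $y$ and $\mu$ be as in Lemma 2, and write $Q=Q(\ell)$. Note that $0\le Q\le2^{O(n)}$.

*Lower bound.* Put $\xi_v=\frac\pi2\varepsilon\mu_vr_v\ge0$ and
$$Z(z)=\frac w2\sum_v\xi_v\sum_\pm\frac{e^{\pm iwq_v}+z}{e^{\pm iwq_v}-z},\qquad f=\frac{1-Z}{1+Z}.$$
We have $\operatorname{Re}Z\ge0$ in the disc. On the circle, $Z=-iH$ with the real odd function $H(t)=\sum_v\xi_v\mathcal K(q_v,t)$. Hence $f$ is bounded and analytic in the disc, $|f|=1$ on the circle, and
$$\rho:=1-\operatorname{Re}f=\frac{2H^2}{1+H^2}.$$
Since $Z(0)=w\sum_v\xi_v$, the number $s=1/f(0)$ satisfies $0\le s-1\le Ew\varepsilon$.

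Let $d(t)$ be the periodic distance from $t$ to the points $\pm q_v$. Then $|H|\le E\varepsilon/d$, and so
$$\int_{d\ge\gamma}\rho\,dt\le E\varepsilon^2/\gamma\qquad(\gamma>0).\tag{17}$$
We estimate $\int g\rho\,dt$ in three parts.

On the peak at $p_u$, (15) and (11) give $H=\frac\pi2\varepsilon\big(\kappa^{i(u)}y_u+O(2^{O(n)}\eta)\big)$. Using $\rho\le2H^2$ and counting both mirror images, we obtain
$$\int G^{\rm peak}\rho\,dt\le\pi^2\varepsilon\big(Q+2^{O(n^2)}\eta\big).\tag{18}$$

For $|t-q_v|\le\delta^4$, we have $H=\xi_v/(q_v-t)+O(E\varepsilon)$. The map $H\mapsto\rho$ is Lipschitz, and $\int_{\mathbb R}2\xi^2/(t^2+\xi^2)\,dt=2\pi\xi$. Therefore
$$\int_{|t-q_v|\le\delta^4}\rho\,dt=2\pi\xi_v+O(E\varepsilon^2\delta^{-4}+E\varepsilon\delta^4)=2\pi\xi_v+O(E\varepsilon\delta^3).$$
The function $G^{\rm well}$ has Lipschitz constant $O(\delta^{-3})$. By (16), we thus have $G^{\rm well}-\ell=-(b_v+O(\eta))/r_v$ on this interval. Where $d\ge\delta^4$, the bound $G^{\rm well}-\ell=O(R)$ and (17) give a contribution $O(E\varepsilon^2\delta^{-6})=O(E\varepsilon\delta)$. Summing over both mirror images and using (11),
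$$\int(G^{\rm well}-\ell)\rho\,dt=-2\pi^2\varepsilon\big(Q+O(2^{O(n)}\eta)\big).\tag{19}$$

Finally, $d\ge1$ where $|\theta|\le2\delta^{20}$, and $d\ge\delta^{-9}/2$ where $|\theta|\ge\delta$. By (12) and (17),
$$\int|e|\rho\,dt\le\alpha E\varepsilon^2(R+\delta^{-1})\le\alpha E\varepsilon\delta^5.\tag{20}$$

Equations (18)–(20) give $-2\langle g\rho\rangle\ge\pi\alpha w\varepsilon(Q-O(\eta^{1/3}))$. Since $g\le2\alpha\delta^{-10}$, we also have $(s-1)^2\langle g\rangle\le\alpha w\varepsilon\,E\delta^7$. As $Q\ge0$ and $1\le s\le\sqrt{3/2}$, the lower bound follows from Lemma 5.

*Upper bound.* Define $y'$ by requiring $\sum_{u\preceq v}y'_u=\sum_{u\preceq v}y_u+\sigma_v\sqrt\eta$ for all $v$. Then $y'$ satisfies every constraint of (9) with slack $\sqrt\eta$, and $|y'_u-y_u|\le(n+2)\sqrt\eta$. Consequently
$$\sum_u\kappa^{i(u)}y_u'^2=Q+O(\eta^{1/3}).$$

Put $X(t)=\sum_uy'_u\big(\varphi(t-p_u)-\varphi(t+p_u)\big)$, extended periodically, and
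$$h=\alpha(I-i\pi X),\qquad I(t)=\mathrm{p.v.}\!\int k(t-t')X(t')\,dt'.$$
The function $I$ is $\pi$ times the conjugate function of $X$, and $X$ is odd. Hence $h\in H^2$, $\langle h\rangle=0$, and $I$ is even. Moreover,
$$\|h\|^2\le2\pi^2\alpha^2\|X\|^2\le\alpha^2wE/\delta.$$
Split the principal value at $|t-t'|=\delta$, and use that $\varphi$ has integral 1 and Lipschitz constant $O(\delta^{-2})$. This gives $|I|\le E/\delta=o(R)$.

We claim that
$$G^{\rm well}-\ell+I\ge0\quad\text{everywhere}.\tag{21}$$
Outside the wells, this follows from $G^{\rm well}=R$. In the well at $q_v$, (15) gives
$$r_vI(t)=r_v\sum_uy'_u\int\mathcal K(t,t')\varphi(t'-p_u)\,dt'\ge b_v+\sqrt\eta-2^{O(n)}\eta.$$
In this well $G^{\rm well}(t)\ge G^{\rm well}(q_v)$, so (21) follows from (16). Evenness covers the mirror wells.

We now estimate $\Delta$. Where $|\theta|>2\delta^{20}$, we have $e\ge0$, so (21) gives
$$\operatorname{Re}(g+h)\ge\alpha G^{\rm peak},\qquad \operatorname{Im}(g+h)=-\pi\alpha X.$$
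In this range, the integrand of $\Delta$ vanishes off the peaks. On a peak we use $|z|-\operatorname{Re}z\le(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ for $\operatorname{Re}z>0$. The integrand on a peak of $u$ is then at most
$$\tfrac12\pi^2\alpha\varepsilon\,\kappa^{i(u)}y_u'^2\,\varphi(|t|-p_u).$$
The range $|\theta|\le2\delta^{20}$ has length $4\delta^{10}$ in $t$, and the integrand there is $O(\alpha R)$. It contributes $O(\alpha\varepsilon\delta)$ to the integral. Counting both mirror images of each peak, we obtain
$$0\le2\Delta\le\pi\alpha w\varepsilon\big(Q+O(\eta^{1/3})\big).$$

It remains to bound the other terms in Lemma 5. The function $g$ can be negative only in the wells, where $g_-\le\alpha E$, and for $|t|\le2\delta^{10}$, where $g_-=O(\alpha R)$. Hence $\langle g_-\rangle\le\alpha wE$ and $\|g_-\|^2\le\alpha^2wE$. Also $g\ge\alpha R/2$ for $|\theta|\ge\delta$, so $\Gamma\ge\alpha$. Since $\alpha\le\delta^{10}$,
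$$\Delta^2/\Gamma+4\|h\|^2+16\|g_-\|^2\le E\alpha w^2\varepsilon^2+E\alpha^2w/\delta\le\alpha w\varepsilon\,E\delta^2.$$
Lemma 5 now gives the upper bound. ∎
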